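\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

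\subjclass{60H15, 37L40, 35Q60}
\keywords{Landau-Lifshitz-Bloch equation, invariant measures, noise induced instability, controllability, ferromagnetism}

\title[Invariant measures for the stochastic LLB equation]{Non-uniqueness of Invariant Measures for the One Dimensional Stochastic Landau-Lifshitz-Bloch Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the stochastic Landau-Lifshitz-Bloch equation above the Curie temperature in dimension $1$, driven by countably many Wiener processes. Without noise every solution tends to zero, and for small noise the invariant measure is known to be unique. We show that uniqueness fails in general. For arbitrary positive material constants we construct a large, spatially regular noise parallel to a fixed axis, for which the Neumann problem on an interval has at least two ergodic invariant measures. One of them is carried by the magnetizations parallel to the axis. Every solution that starts outside this set stays away from it on time average. With periodic boundary conditions, the noise can be chosen to produce as many ergodic invariant measures as any prescribed integer. The proof first makes the transverse magnetization grow by adding very small controls to the effective field, and then removes the controls by an analyticity argument.
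\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A magnetic memory works because one piece of material can remain in several different states. Heat acts against this, and heat assisted recording makes use of the fact by warming a bit before rewriting it. It is therefore natural to ask whether a ferromagnet that is kept above its Curie temperature, and is subjected to random fields, must forget its initial state.

The standard continuum model at such temperatures is the Landau-Lifshitz-Bloch (LLB) equation of Garanin \cite{Garanin}, whose weak solutions were constructed by Le \cite{Le}. Adding a Gaussian noise to the effective field leads to the stochastic LLB equation
\begin{equation}\label{eq:sllb}
dm=\big[\kappa_1\Delta m+\gamma\, m\times\Delta m-\kappa_2(1+\mu|m|^2)m\big]dt+\sum_{k\ge1}\big(\gamma\, m\times h_k+\kappa_1h_k\big)\circ dW_k .
\end{equation}
Here $m$ takes values in $\R^3$, the constants $\kappa_1,\kappa_2,\gamma,\mu$ are positive, and the $W_k$ are independent real Wiener processes. The integrals are of Stratonovich type, and $\sum_k\|h_k\|_{W^{1,\infty}}^2<\infty$.

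Martingale solutions of \eqref{eq:sllb} were obtained by Jiang, Ju and Wang \cite{JJW} and by Brze\'zniak, Goldys and Le \cite{BGL}. The second work also proves pathwise uniqueness and the existence of an invariant measure in dimensions $1,2$. Huang, Qiu and Wang \cite{HQW}, \cite{QHW} treat unbounded domains and study the set of all invariant measures as the noise vanishes. Soenjaya \cite{Soenjaya} proves that the invariant measure is unique in dimension $1$ when the noise is small.

Gokhale and Manna \cite{GM} add a control to the equation and prove, for one Wiener process, that a relaxed optimal control exists. Their motivation is the switching of the magnetization between equilibrium states, by thermal fluctuations or by an applied field. However, for $h_k=0$ equation \eqref{eq:sllb} has the single equilibrium $m=0$, which attracts every solution exponentially fast. If the model has several equilibria, they must be statistical ones, created by the noise itself. To our knowledge it was not known whether this can happen.

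We show that it can. Take $h_k=g_ke_3$ with real functions $g_k$ and $e_3=(0,0,1)$. The set $\cC$ of magnetizations parallel to $e_3$ is then invariant, and it carries exactly one invariant measure. In dimension $1$, for arbitrary $\kappa_1,\kappa_2,\gamma,\mu>0$, we prove the following.
\begin{enumerate}
\item On an interval with Neumann conditions there are smooth $g_k$ such that every solution starting outside $\cC$ stays away from $\cC$ on time average. In particular there is a second ergodic invariant measure (Theorem \ref{thm:interval}).
\item On a circle, for every $N$, there are smooth $g_k$ for which more than $N$ ergodic invariant measures exist (Theorem \ref{thm:circle}).
\end{enumerate}
The noise is large and specially constructed. It has infinitely many components, as in \cite{BGL}. We do not settle the case of a single Wiener process, which is the setting of \cite{GM}.

Since our argument rests on the instability of an invariant subspace, we recall earlier results of this kind. For stochastic ordinary differential equations, a positive transverse Lyapunov exponent is turned into a new invariant measure by Bena\"im \cite{Benaim} in a general framework, by Coti Zelati and Hairer \cite{CZH} for the Lorenz system, and by Bedrossian, Blumenthal and Punshon-Smith \cite{BBPS} for the Lorenz 96 system. In infinite dimensions, F\"oldes and Stacy \cite{FS} develop a persistence theory and apply it to nonnegative solutions, and the recent preprint \cite{NS} proves non-uniqueness for the two dimensional stochastic Navier-Stokes equations. A difficulty specific to infinite dimensions is that the transverse component may escape to high frequencies and then decay arbitrarily fast. For linear equations this is studied in \cite{HR}, \cite{HPRY}. Equation \eqref{eq:sllb} has two further features. It is quasilinear, and the transverse component satisfies an equation with a complex, random and unbounded diffusion coefficient. Moreover the noise only rotates the transverse component, so it does not feed its $L^2$ norm directly.

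Our noise has three parts. The first creates a slowly varying gradient of the longitudinal magnetization. The second oscillates rapidly in space and acts through its It\^o correction as a damping, as in the scaling limit of Galeati \cite{Galeati}. Near a point where the longitudinal magnetization changes sign, a suitably placed damping produces growth. This is a dissipation induced instability in the sense of \cite{KM}, and we follow it with an invariant cone, a classical device (see \cite{Woj}). The gradient is favourable only part of the time, so the periods of growth have to be joined. We join them by very small controls. The third part of the noise, which is tiny, then allows us to remove the controls by means of Girsanov's theorem and a Remez inequality. The use of analyticity to bound Lyapunov exponents from below goes back to Herman \cite{Herman} and to Sorets and Spencer \cite{SS}. The same control argument excludes the escape to high frequencies.

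The paper is arranged as follows. Section \ref{sec:prelim} fixes the notation and recalls two known inequalities. In Section \ref{sec:rescaled} we rescale the equation and specify the noise (Assumption \ref{ass:noise}). Section \ref{sec:main} states the main results, and Section \ref{sec:estimates} contains the a priori estimates. Section \ref{sec:control} treats the control problem. In Section \ref{sec:growth} we prove growth for the linearized equation, and in Section \ref{sec:persistence} we deduce the main results. The spectral problem behind the instability is solved in Appendix \ref{sec:appendix}.

\section{Notation and Preliminaries}\label{sec:prelim}

Let $D\geq1$ be an integer and $I=(0,2\pi D)$. We encode boundary conditions by extending functions to $\R$. We distinguish functions of \emph{scalar type} and of \emph{transverse type}, and we work in one of the following classes.
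\begin{itemize}
\item[(N)] Functions of both types are even and $4\pi D$-periodic. This corresponds to Neumann conditions on $I$.
\item[(P$_\alpha$)] Functions of scalar type are $2\pi D$-periodic. Functions of transverse type satisfy $u(x+2\pi D)=e^{i\alpha}u(x)$, where $\alpha\in\R$.
\end{itemize}
The space $H^k$ consists of the functions of the relevant type that lie in $H^k_{\rm loc}(\R)$, with the norm of $H^k(I)$. Integration by parts over $I$ produces no boundary terms, and the Sobolev constants do not depend on $D$. We write $\|\cdot\|$ and $\la\cdot,\cdot\ra$ for the norm and the inner product of $L^2$, and $u'=\partial u$ for the derivative in $x$. The frequency of $u\ne0$ is
\[
M(u)=\|u\|_{H^1}/\|u\| .
\]
We denote by $\varphi_0=1,\varphi_1,\varphi_2,\dots$ the trigonometric basis of scalar type. Thus $\varphi_k=\cos(kx/2D)$ in class (N), and the basis is $1,\cos(x/D),\sin(x/D),\dots$ in class (P$_\alpha$). We fix an even function $0\le\chi\in C_c^\infty(-1,1)$ with $\sum_{k\in\Z}\chi(\cdot-k)=1$, so that $\int\chi=1$. For $\theta\in\mathbb{C}^n$ we put $|\theta|=\max_j|\theta_j|$.

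\begin{lemma}[Remez inequality, \cite{BG}]\label{lem:remez}
Let $P$ be a complex polynomial of total degree at most $d$ in $n$ variables. Let $S\subset[-2r,2r]^n$ have relative Lebesgue measure at least $p>0$. Then
\[
|P(\theta)|\le(12n/p)^d\sup_S|P|\qquad\text{for }\theta\in\mathbb{C}^n,\ |\theta|\le r .
\]
\end{lemma}

The inequality of \cite{BG} bounds the supremum of $|P|$ over the real cube by $(4n/p)^d\sup_S|P|$. The remaining factor $3^d$ comes from Bernstein's inequality $|Q(i)|\le(1+\sqrt2)^d\sup_{[-1,1]}|Q|$, applied to $Q(s)=P(\re\theta+s\im\theta)$.

\begin{lemma}[Cost of a drift, \cite{Lehec}]\label{lem:tv}
Let $u_k$ be progressively measurable real processes. On $[0,T]$, the total variation distance between the laws of $(W_k)_k$ and $(W_k+\int_0^\cdot u_k\,dt)_k$ is at most $\big(\E\int_0^T\sum_ku_k^2\,dt\big)^{1/2}$.
\end{lemma}

Indeed, by \cite{Lehec} the relative entropy of any finite family of components, and hence of the whole sequence, is at most $\frac12\E\int_0^T\sum_ku_k^2\,dt$. Pinsker's inequality gives the lemma.

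\section{The Rescaled Equation}\label{sec:rescaled}

Consider \eqref{eq:sllb} on an interval of length $l$, with all $h_k$ parallel to $e_3$. We multiply $m$ by $\gamma/\kappa_1$, lengths by $2\pi D/l$ and times by $\kappa_1(2\pi D/l)^2$. Then we put $\psi=m_1+im_2$ and $z=m_3$, and we write $m=(\psi,z)$. The equation becomes
\begin{equation}\label{eq:system}
\begin{aligned}
d\psi&=\big[\psi''+i(z\psi'-z'\psi)'-f(z)\psi-\eps_2|\psi|^2\psi\big]dt-i\psi\circ d\xi,\\
dz&=\big[z''-F(z)+\im(\bar\psi\psi'')-\eps_2|\psi|^2z\big]dt+d\xi,\qquad\qquad \xi=\sum_{k\ge1}g_kW_k .
\end{aligned}
\end{equation}
The real functions $g_k$ are rescaled versions of the $h_k$ and are at our disposal. Further,
\[
f(z)=\eps_1+\eps_2z^2,\qquad F(z)=zf(z),\qquad \eps_1=aD^{-2},\qquad\eps_2=bD^{-2},
\]
where $a=\kappa_2l^2/(4\pi^2\kappa_1)$ and $b=a\mu\kappa_1^2/\gamma^2$ do not depend on $D$. The function $\psi$ is of transverse type, and $z,g_k$ are of scalar type.

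The \emph{linearized equation} is obtained by deleting the terms that are nonlinear in $\psi$:
\begin{equation}\label{eq:linear}
d\hat\psi=\big[\hat\psi''+i(\hat z\hat\psi'-\hat z'\hat\psi)'-f(\hat z)\hat\psi\big]dt-i\hat\psi\circ d\xi,\qquad d\hat z=\big[\hat z''-F(\hat z)\big]dt+d\xi .
\end{equation}
A change of phase removes the stochastic integral. Define
\begin{equation}\label{eq:L}
\cL(z)u=(1+iz)\big[(\partial-iz')^2-f(z)\big]u .
\end{equation}
Expressing $d\xi$ through $dz$, we find that $\hat\phi=e^{i\hat z}\hat\psi$ and $\phi=e^{iz}\psi$ satisfy
\begin{equation}\label{eq:gauge}
\partial_t\hat\phi=\cL(\hat z)\hat\phi,\qquad \partial_t\phi=\cL(z)\phi+\big[i\im(\bar\psi\psi'')-\eps_2(1+iz)|\psi|^2\big]\phi .
\end{equation}

The noise is built around the following deterministic result, which is proved in Appendix \ref{sec:appendix}. It describes the transverse equation when $z=yx$ is frozen and a damping $V_0\geq0$ is added.

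\begin{proposition}[The frozen operator]\label{prop:frozen}
There exist a union $G\subset\R$ of two bounded open intervals with disjoint closures, a real function $v_0\in C_c^\infty(G)$, a step function $\lambda_*:\R\to[-1,1]$ and a constant $C$ with the following properties. First,
\begin{equation}\label{eq:mean}
4c_*:=\frac1{\sqrt{2\pi}}\int_\R\lambda_*(y)e^{-y^2/2}dy>0 .
\end{equation}
Second, let $V_0=v_0^2/4$, and let $\cA_y=(1+iyx)\partial^2-V_0$ act in $L^2(G)$ with domain $H^2\cap H_0^1(G)$. For every $y\in\R$ there are a number $\lambda_y\in[\lambda_*(y),1]$, a self-adjoint operator $Q_y$ on $L^2(G)$ with range in $H^2\cap H^1_0(G)$, and a function $\Psi_y\in H^2\cap H_0^1(G)$ with $\|\Psi_y\|=1$, such that
\begin{gather}
2\re\la u,(\cA_y^*-\lambda_y)Q_yu\ra\ge\|u\|^2\qquad\text{for all }u\in L^2(G),\label{eq:lyap}\\
\|Q_y\|_{L^2\to H^2}+\|\Psi_y\|_{H^2}\le(2+|y|)^C,\qquad\la Q_y\Psi_y,\Psi_y\ra\ge(2+|y|)^{-C}.\label{eq:Qbounds}
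\end{gather}
\end{proposition}

\begin{assumption}[The noise]\label{ass:noise}
Let $K\ge24$ be an even integer and let $\nu$ be a large integer. Put
\[
L=\nu^K,\qquad D=L^{10},\qquad x_0=3\pi L/2 .
\]
Fix a smooth function $\vartheta:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. On $I$ define
\[
v(x)=v_0(x-x_0)+\nu\,\vartheta\big(\nu\operatorname{dist}(x,x_0+G)\big),\qquad V=v^2/4,
\]
and extend $v$ as a function of scalar type. The noise coefficients are
\[
g_1=\sqrt2\cos(x/L),\qquad g_2=v(x)\cos(\nu^{20}x),\qquad g_{k+3}=e^{-\nu}(1+k)^{-10}\varphi_k\quad(k\ge0).
\]
\end{assumption}

This assumption is in force in Sections \ref{sec:estimates}--\ref{sec:persistence}. The letters $c,C$ denote positive constants, which may also occur as exponents. They may depend on $a,b$ and on the objects fixed above, but never on $\nu$ or $K$. Other dependences are shown by a subscript. The integer $\nu$ is always taken sufficiently large, and $O(\nu^{-\infty})$ means $O(\nu^{-p})$ for every $p$. Note that $\|\partial^jv\|_\infty\le C_j\nu^{j+1}$ and $\sum_k\|g_k\|_{H^9}^2\le L^C$.

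\begin{remark}[Role of the coefficients]
The response of the heat equation to $g_1$ is
\begin{equation}\label{eq:Z}
Z(t,x)=LY(t)\cos(x/L),\qquad dY=-L^{-2}Y\,dt+\sqrt2L^{-1}dW_1,\quad Y(0)=0 .
\end{equation}
Near $x_0$ we have $Z\approx Y(t)(x-x_0)$. The slope $Y$ changes on the time scale $L^2$, and its stationary law is the standard Gaussian. The It\^o correction of $g_2$ is $V+V\cos(2\nu^{20}x)$. It supplies the damping $V_0$ on $x_0+G$ and a high barrier outside this set. The remaining coefficients are needed only in Proposition \ref{prop:removal}.
\end{remark}

\section{Definitions and Main Results}\label{sec:main}

\begin{definition}[Collinear states, invariant measures]
For $m=(m_1,m_2,m_3)\in H^1$ let $m^\perp=(m_1,m_2)$. The set of collinear states is $\cC=\{m\in H^1:m^\perp=0\}$. An invariant measure is a Borel probability measure on $H^1$ that is preserved by the transition semigroup of \eqref{eq:sllb}. It is ergodic if it is an extreme point of the set of invariant measures.
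\end{definition}

\begin{theorem}[Non-uniqueness on an interval]\label{thm:interval}
Let $\kappa_1,\kappa_2,\gamma,\mu>0$, and consider \eqref{eq:sllb} on $(0,1)$ with Neumann boundary conditions. There are smooth functions $h_k$, $k\geq1$, parallel to $e_3$ and with $\sum_k\|h_k\|_{H^9}^2<\infty$, such that the following hold.
\begin{enumerate}
\item Exactly one invariant measure $\mathfrak m_0$ satisfies $\mathfrak m_0(\cC)=1$, and it is ergodic.
\item For every initial datum $m_0\in H^1\setminus\cC$,
\begin{equation}\label{eq:persistence}
\lim_{\epsilon\to0}\ \limsup_{t\to\infty}\ \frac1t\int_0^t\PP\big(\|m^\perp(s)\|_{L^2}\le\epsilon\big)\,ds=0 .
\end{equation}
\item There is an ergodic invariant measure $\mathfrak m_1$ with $\mathfrak m_1(\cC)=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Many invariant measures on a circle]\label{thm:circle}
Let $\kappa_1,\kappa_2,\gamma,\mu>0$ and $N\ge1$, and consider \eqref{eq:sllb} on $\R/\Z$. There are smooth functions $h_k$, $k\geq1$, parallel to $e_3$ and with $\sum_k\|h_k\|_{H^9}^2<\infty$, for which the equation has at least $N+1$ ergodic invariant measures.
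\end{theorem}

Both theorems are deduced in Section \ref{sec:persistence} from the next one.

\begin{theorem}[Persistence for the rescaled equation]\label{thm:rescaled}
Let $a,b>0$, and fix one of the classes {\rm(N)}, {\rm(P$_\alpha$)}. Let Assumption \ref{ass:noise} hold, with $K$ sufficiently large and then $\nu$ sufficiently large. Then every solution of \eqref{eq:system} with $m_0\in H^1$ and $\psi_0\ne0$ satisfies \eqref{eq:persistence}.
\end{theorem}

\begin{remark}
A solution on $(0,1)$ is also a solution of the Neumann problem on a cylinder $(0,1)\times\mathcal O'$. Hence Theorem \ref{thm:interval} gives stationary solutions with different laws on cylinders in dimensions $2$ and $3$. We make no claim about general domains, nor about the uniqueness of $\mathfrak m_1$.
\end{remark}

\section{A Priori Estimates}\label{sec:estimates}

\subsection{Uniform energy estimates}
We need moment bounds that are uniform in time and polynomial in $L$. For a solution of \eqref{eq:system} put
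\[
R_t=2+\sup_{t\le s\le t+2}\|m(s)\|_{H^9}+\sup_{t\le s<s'\le t+2}\frac{\|z(s')-z(s)\|_\infty}{|s'-s|^{1/3}} .
\]
Since $(0,\hat z)$ solves \eqref{eq:system}, the next lemma applies to $\hat z$ as well.

\begin{lemma}\label{lem:moments}
For $m_0\in H^1$ equation \eqref{eq:system} has a unique solution with paths in $L^\infty_{\rm loc}H^1\cap L^2_{\rm loc}H^2$. The solutions form a strong Markov family, and $m(t)\in H^9$ almost surely for each $t>0$. Two solutions $m,\tilde m$ satisfy
\begin{equation}\label{eq:stability}
\|m(t)-\tilde m(t)\|\le\exp\Big(\int_0^t\|m'\|_\infty^2ds\Big)\|m_0-\tilde m_0\| .
\end{equation}
If $m_0\in H^9$, then for $q,T\ge1$ and $t\geq0$,
\begin{gather}
\|R_t\|_{L^q(\Omega)}\le C_qL^C\big(1+e^{-\eps_1t}\|m_0\|_{H^9}^C\big),\label{eq:moments}\\
\E\int_0^T\big(1+\|m\|_{H^9}^2\big)\big(1+\|m\|_{H^{10}}^2\big)dt\le T\big(L+\|m_0\|_{H^9}\big)^C.\label{eq:H10}
\end{gather}
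\end{lemma}

\begin{proof}
Let $w=m-\tilde m$. The noise only rotates $w$, the reaction term is monotone, and
\[
\la m\times m''-\tilde m\times\tilde m'',w\ra=-\la m'\times w',w\ra .
\]
This gives \eqref{eq:stability}, hence uniqueness and the strong Markov property. Solutions are constructed by the Faedo-Galerkin method as in \cite{BGL}, with the Fourier projections of the class. We give the estimates, which hold uniformly for the approximations.

Put $X_k=1+\|m\|^2+\|\partial^km\|^2$. It\^o's formula gives
\[
dX_0\le(-\tfrac32\eps_1X_0+L^C)dt+dN_0,\qquad d\la N_0\ra\le L^CX_0\,dt .
\]
Therefore $\|X_0(t)\|_{L^q(\Omega)}\le e^{-\eps_1t}X_0(0)+C_qL^C$.

Let $1\le k\le9$. In the equation for $X_k$, the It\^o corrections are at most $L^CX_k$, and the martingale has quadratic variation at most $L^CX_k^2\,dt$. For $k=1$ the term $m\times m''$ does not contribute, and the cubic term has a favourable sign. For $k\ge2$ the cubic term contributes at most $CX_1X_k$. Moreover $m\times m''=(m\times m')'$, and $m\times\partial^{k+1}m$ is orthogonal to $\partial^{k+1}m$. Interpolation between $H^1$ and $H^{k+1}$ thus gives
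\[
|\la\partial^k(m\times m''),\partial^km\ra|\le C\|m'\|_\infty\|m\|_{H^k}\|m\|_{H^{k+1}}\le CX_1^CX_{k+1}^{1-1/(4k)} .
\]
We also have $X_k\le CX_0^{1/(k+1)}X_{k+1}^{k/(k+1)}$. With $k'=\min(k-1,1)$, Young's inequality yields
\begin{equation}\label{eq:Xk}
dX_k^q\le qX_k^{q-1}\big[-X_{k+1}+(qLX_{k'})^C\big]dt+d(\text{martingale}).
\end{equation}
Since $X_k\le2X_{k+1}$, H\"older's inequality shows that
\[
\frac d{dt}\|X_k\|_{L^q(\Omega)}\le-\frac12\|X_k\|_{L^q(\Omega)}+(qL)^C\|X_{k'}^C\|_{L^q(\Omega)} .
\]
We use this for $k=1$ and then for $k=9$, and obtain the bound \eqref{eq:moments} for $X_9(t)$. The Burkholder-Davis-Gundy inequality gives the supremum in time, and Kolmogorov's criterion in $H^1$ gives the H\"older seminorm.

Inequality \eqref{eq:H10} follows by integrating \eqref{eq:Xk} with $k=9$ and $q=2$. Finally, for $m_0\in H^1$ we take $q=1$ in \eqref{eq:Xk} and multiply by $t^{k-1}$. Induction on $k$ shows that $t^{k-1}\E X_k(t)$ is locally bounded.
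\end{proof}

\subsection{The transverse component}
The noise preserves $|\psi|$. Hence, for both \eqref{eq:system} and \eqref{eq:linear},
\begin{equation}\label{eq:L2}
\frac d{dt}\|\psi\|^2+\|\psi'\|^2\le\|z'\|_\infty^2\|\psi\|^2 .
\end{equation}
The next lemma is a variant of the classical estimate of the Dirichlet quotient. It says that the frequency cannot become large unless the norm has dropped.

\begin{lemma}\label{lem:frequency}
Let $R\geq2$. Suppose that $\|m\|_{H^9}\le R$ on $[s,t]$ and that $\psi(t)\ne0$. Then
\[
M(\psi(t))\le R^C\Big(M(\psi(s))+(t-s)+\log^+\frac{\|\psi(s)\|}{\|\psi(t)\|}\Big).
\]
If $t-s\ge1$, the term $M(\psi(s))$ may be omitted. The same holds for $\hat\psi$ if $\|\hat z\|_{H^9}\le R$.
\end{lemma}

\begin{proof}
It suffices to treat $\phi=e^{iz}\psi$, which does not vanish on $[s,t]$ by \eqref{eq:L2}. By \eqref{eq:gauge}, $\partial_t\phi=(1+iz)\phi''+w$ with $\|w\|\le R^C\|\phi\|_{H^1}$. Put $M=M(\phi)$, $N=M^2-1$ and $u=\phi''+N\phi$, so that $\la\phi,u\ra=0$. Then
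\[
\tfrac12\|\phi\|^2\dot N=-\re\la\partial_t\phi,u\ra=-\|u\|^2-N\re\la iz'\phi,\phi'\ra-\re\la w,u\ra .
\]
Hence $\dot M\le R^CM^2$. We also have $\frac d{dt}\log\|\phi\|\le-\frac12M^2+R^C$. Therefore
\[
M(t)\le\inf_{[s,t]}M+R^C\int_s^tM^2,\qquad\int_s^tM^2\le2\log\frac{\|\phi(s)\|}{\|\phi(t)\|}+R^C(t-s).
\]
If $t-s\ge1$, then $\inf M\le\int_s^tM^2$.
\end{proof}

\begin{lemma}\label{lem:comparison}
Let $(\psi,z)$ and $(\hat\psi,\hat z)$ solve \eqref{eq:system} and \eqref{eq:linear} with the same initial data. Let $T\ge1$ and $R\ge2$, and suppose that $\|m\|_{H^9}$ and $\|\hat z\|_{H^9}$ are at most $R$ on $[0,T]$. Then
\[
\|\psi(T)-\hat\psi(T)\|\le e^{CR^4T}\|\psi_0\|^2 .
\]
\end{lemma}

\begin{proof}
The difference $w=z-\hat z$ satisfies $\|\partial_tw-w''\|\le CR^2(\|w\|+\|\psi\|)$. By \eqref{eq:L2} and Gronwall's inequality, $\|w\|_{H^1}+\|\psi\|\le e^{CR^4T}\|\psi_0\|$ on $[0,T]$. The difference $\psi-\hat\psi$ solves the first equation of \eqref{eq:linear} with the source
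\[
i(w\psi'-w'\psi)'-\eps_2(|\psi|^2+z^2-\hat z^2)\psi .
\]
The $H^{-1}$ norm of the source is at most $CR(\|w\|_{H^1}+\|\psi\|)\|\psi\|_{H^1}$. The energy estimate for $\psi-\hat\psi$ and \eqref{eq:L2} complete the proof.
\end{proof}

\section{Small Controls in the Effective Field}\label{sec:control}

This section and the next concern only the linearized equation, and we drop the hats. A longitudinal field added to the effective field changes $z$ into $z+\eta$. We regard $\eta$ as the control, and we allow it to be complex.

Fix $0\le\sigma\in C_c^\infty(0,1)$ with $\sigma\not\equiv0$. For a large integer $J$ and $\theta=(\theta_{jk})$, put
\[
\eta_\theta(t,x)=\sum_{j\ge0}\sum_{k=0}^J\theta_{jk}\,\sigma(Jt-j)\,\varphi_k(x).
\]
If $|\theta|\le J^{-11}$, then $\|\eta_\theta(t)\|_{C^8}\le1/J$. For such $\theta$ let $\Phi_\theta(t,s)$ be the propagator of $\partial_tu=\cL(z+\eta_\theta)u$, and put $\Phi=\Phi_0$.

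\begin{definition}[Relaxed reachable set]
Let $0<r\le J^{-40}$, and let $s<t$ be multiples of $1/J$. We denote by $\cK(t,s;u)$ the closed, convex and balanced hull in $L^2$ of the set $\{\Phi_\theta(t,s)u:|\theta|\le r\}$.
\end{definition}

By linearity, $u_1\in\cK(t_1,t_0;u_0)$ and $u_2\in\cK(t_2,t_1;u_1)$ imply $u_2\in\cK(t_2,t_0;u_0)$.

We record the parabolic estimates that we use. Suppose that $\|z(t)\|_{C^8}\le B$ and $\|\eta(t)\|_{C^8}\le B^{-3}$, with $B$ large. Then
\begin{equation}\label{eq:coercive}
\re\la\cL(z+\eta)u,u\ra\le-\tfrac18\|u'\|^2+C_0\big(1+\|z'\|_\infty^2\big)\|u\|^2 .
\end{equation}
For $\eta=0$ this follows, with $\frac14$ in place of $\frac18$, on writing $u=e^{iz}\psi$. The terms containing $\eta$ are at most $CB^{-1}\|u\|_{H^1}^2$. The higher order energy estimates show that, over a time $t\le B^{-C}$, the propagator maps $H^j$ to $H^k$ with norm at most $Ct^{-(k-j)/2}$, for $0\le j\le k\le4$. The propagator is holomorphic in $\eta$, because $\cL(z+\eta)$ is a polynomial in $\eta,\eta',\eta''$.

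\subsection{Steering}
This subsection is deterministic. Let $R$ be larger than a suitable constant, and let $B\ge R+D^3$. Let $E\subset\bar I$ be a closed interval with $1\le|E|\le R$. We assume that, on the time interval under consideration, the continuous real function $z$ satisfies
\begin{equation}\label{eq:H}
\begin{gathered}
\|z'\|_\infty+\|z''\|_\infty+\max_E|z|\le R,\qquad\|z\|_{C^8}\le B,\\
\|z(t)-z(s)\|_\infty\le R|t-s|^{1/3}\quad\text{for }|t-s|\le1 .
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:steering}
Let \eqref{eq:H} hold on $[t_0,t_1]$, where $t_0<t_1$ are integers. Let $\phi\ne0$ satisfy $\|\phi\|_{H^1}\le B\max_E|\phi|$. Let $\|\Psi\|_{W^{1,\infty}}\le B$, and let the restriction of $\Psi$ to $I$ be supported in $E\cap[1,2\pi D-1]$. If $J\ge B^C$, then $\cK(t_1,t_0;\phi)$ contains an element $\varrho\|\phi\|(\Psi+w)$ with
\[
\|w\|\le B^{-1},\qquad\log\varrho=-(t_1-t_0)R^C\log B\,\log(1/r).
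\]
\end{proposition}

It is essential that $B$ enters the cost only through its logarithm. We need two lemmas. The first shows that the cubic term in \eqref{eq:L} allows us to multiply the solution by a given function.

\begin{lemma}\label{lem:multiply}
Let $B_1\ge B$ and $\|u\|_{H^4}\le B_1$. Let $\beta$ be a complex function of scalar type with $\|\beta\|_{W^{1,\infty}}\le B_1$. If $J\ge B_1^C$ and $t=j/J$, then $\cK(t+1/J,t;u)$ contains an element $r^4(\beta u+w)$ with $\|w\|\le1/B_1$.
\end{lemma}

\begin{proof}
Let $\beta_1$ be a Fej\'er mean of $\beta$, of degree at most $B_1^C$, with $\|\beta-\beta_1\|_\infty\le B_1^{-3}$. Its coefficients in the basis $(\varphi_k)$ have modulus at most $2B_1$. Consider the control
\[
\eta(s,x)=\sigma(Js-j)\big(\omega_1\beta_1(x)+\omega_2\big),
\]
and let $u_\omega$ be the corresponding solution with $u_\omega(t)=u$. For $|\omega|\le B_1^{-C}$ we have $\|u_\omega(s)\|_{H^4}\le CB_1$, and hence $\|u_\omega(s)-u\|_{H^2}\le B_1^C/J$, on $[t,t+1/J]$. Therefore, in $L^2$,
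\[
u_\omega(t+1/J)=u+\int_t^{t+1/J}\cL(z+\eta)u\,ds+O(B_1^CJ^{-2}).
\]
The remainder is holomorphic in $\omega$.

The operator $(1+iz+i\eta)(\partial-iz'-i\eta')^2$ is affine in $\omega_2$. So the only part of $\cL(z+\eta)$ that contains $\omega_1\omega_2^2$ is $-i\eps_2\eta^3$. By Cauchy's estimate, the Taylor coefficient of $\omega_1\omega_2^2$ in $u_\omega(t+1/J)$ is
\[
-3i\eps_2J^{-1}\Big(\int\sigma^3\Big)\beta_1u+O(B_1^CJ^{-2}).
\]
On the torus $|\omega_1|=|\omega_2|=r/(3B_1)$ the control has the form $\eta_\theta$ with $|\theta|\le r$. By Cauchy's formula, $(r/3B_1)^3$ times the coefficient belongs to $\cK(t+1/J,t;u)$. This set is balanced, $\eps_2\ge1/B_1$ and $r\le J^{-40}$. The lemma follows.
\end{proof}

For $y\in E$ and $\ell>0$ we define a bump $\chi_{y,\ell}$ of transverse type by the method of images:
\[
\chi_{y,\ell}(x)=\sum_{\pm,\,k\in\Z}\chi\Big(\frac{x\pm y-4\pi Dk}\ell\Big)\quad\text{in (N)},\qquad
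\chi_{y,\ell}(x)=\sum_{k\in\Z}e^{ik\alpha}\chi\Big(\frac{x-y-2\pi Dk}\ell\Big)\quad\text{in (P$_\alpha$)}.
\]
The second lemma shows that a narrow bump spreads without creating zeros nearby.

\begin{lemma}\label{lem:spread}
There is a number $\ell_0=R^{-C}\le R^{-6}$ with the following property. Let $\ell\le\ell_0$, $y\in E$ and $\tau=R^4\ell^2$. Let $u$ solve $\partial_tu=\cL(z)u$ with $\|u(s)-\chi_{y,\ell}\|\le\ell$. Then
\[
|u(t,x)|\ge R^{-4}\qquad\text{for }\tau\le t-s\le3\tau,\quad|x-y|\le3\ell .
\]
\end{lemma}

\begin{proof}
Take $s=0$ and put $A=1+iz(0,y)$, so that $|A|\le2R$. Let $p_t(x)=(4\pi At)^{-1/2}e^{-x^2/(4At)}$ and $u^0(t)=p_t*\chi_{y,\ell}$.

\textbf{Lower bound for $u^0$.} Since $\re(1/A)=|A|^{-2}$, we have
\[
|p_t(x)|=|p_t(0)|e^{-x^2/(4|A|^2t)},\qquad\|p_t'\|_\infty\le|p_t(0)|\,t^{-1/2}.
\]
In class (N) we may assume $y\le\pi D$ by symmetry. Images at distance at least $1$ are negligible. For $t,x$ as in the statement we obtain
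\[
u^0(t,x)=\ell\,p_t(0)\big[1+e^{-y^2/(At)}+O(R^{-2})\big].
\]
In class (P$_\alpha$) the exponential is absent. If $y^2/t\le|A|$, the exponential has positive real part. Otherwise its modulus is at most $e^{-1/|A|}$. In all cases the bracket has modulus at least $c/R$. Hence $|u^0(t,x)|\ge cR^{-7/2}\ge2R^{-4}$.

\textbf{Estimate of $w=u-u^0$.} Let $\delta(x)$ be the distance from $x$ to the images of $y$, and let $t\le3\tau$. By \eqref{eq:H}, $|1+iz-A|\le R^C(\delta+\ell^{2/3})$, and the lower order coefficients of $\cL(z)$ are bounded by $R^C(1+\delta)^3$. Scaling and the Fourier transform give
\[
|\partial^ku^0|\le R^C\ell^{-k}(1+\delta/\ell)^{-5}\qquad(k\le2).
\]
So the residual $\rho=(\cL(z)-A\partial^2)u^0$ satisfies $\|\rho\|\le R^C\ell^{-5/6}$. Since $R^2\tau\le1$, \eqref{eq:coercive} yields
\[
\sup_{[0,3\tau]}\|w\|^2+\int_0^{3\tau}\|w'\|^2dt\le R^C\ell^2 .
\]
In particular $\|w'\|^2\le R^C$ at some time in $[0,\tau]$.

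Put $\omega=\min\{1,(2-\delta)^+\}$. On the support of $\omega$ all coefficients of $\cL(z)$ are bounded by $R^C$. Testing the equation for $w$ with $-(\omega^2w')'$ gives
\[
\frac d{dt}\|\omega w'\|^2\le R^C\|w\|_{H^1}^2+C\|\rho\|^2 .
\]
Hence $\|\omega w'\|\le R^C$ on $[\tau,3\tau]$. At these times, and where $\delta\le1$,
\[
|w|^2\le C\|w\|\big(\|w\|+\|\omega w'\|\big)\le R^C\ell .
\]
This is at most $R^{-8}$ if the exponent in $\ell_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:steering}]
Normalize $\phi$ so that $\max_E|\phi|=|\phi(y_0)|=1$ with $y_0\in E$. Then $\|\phi\|_{H^1}\le B$. All times below are multiples of $1/J$. Lemma \ref{lem:multiply} is always used with $B_1$ equal to one sufficiently large power of $B$.

\textbf{Step 1: The first bump.} After a time $t\le B^{-C}$ the uncontrolled solution satisfies $\|u-\phi\|\le B^Ct^{1/2}$ and $\|u\|_{H^1}\le CB$. Take $t$ comparable to a large negative power of $B$. By interpolation, $|u|\ge\frac12$ on $|x-y_0|\le\ell_1$ for some $\ell_1=2^{-n}\ell_0\ge B^{-C}$ with $n\geq0$. Also $\|u\|_{H^4}\le B^C$. We apply Lemma \ref{lem:multiply} with $\beta=\chi_{y_0,\ell_1}/u$. It gives $r^4(\chi_{y_0,\ell_1}+w)$ with $\|w\|\le1/B_1\le\ell_1$.

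\textbf{Step 2: One move.} Suppose that we have reached $\chi_{y,\ell}+w$ with $\ell_1\le\ell\le\ell_0$ and $\|w\|\le1/B_1$. We let the solution $u$ evolve freely for any time in $[R^4\ell^2,3R^4\ell^2]$. Then $\|u\|_{H^4}\le B^C$. Let $\tilde\Psi$ be of transverse type, supported within distance $3\ell$ of the images of $y$, with $\|\tilde\Psi\|_{W^{1,\infty}}\le CB/\ell_1$. By Lemma \ref{lem:spread}, the function $\beta=\tilde\Psi/u$ has norm at most $B^C$ in $W^{1,\infty}$. These exponents do not depend on $B_1$. So Lemma \ref{lem:multiply} leads to $r^4(\tilde\Psi+\tilde w)$ with $\|\tilde w\|\le1/B_1$. In particular the errors of successive moves do not accumulate.

\textbf{Step 3: Chains of moves.} On $I$ write $\Psi=\sum_k\Psi_k$, where $\Psi_k(x)=\Psi(x)\chi(x/\ell_0-k)$. There are at most $R^C$ nonzero terms, and each is supported within distance $2\ell_0$ of a point $y_k\in E$.

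Fix $k$. We first double the width of the bump until it equals $\ell_0$, which takes at most $C\log B$ moves. We then bring its centre to $y_k$ in steps of length at most $\ell_0$. This takes at most $1+R/\ell_0$ moves. The time used so far is at most $B^{-1}+CR^5\ell_0\le\frac12$. After that we repeat moves with target $\chi_{y_k,\ell_0}$, and we finish with one move with target $\Psi_k$. Since the durations of the moves are adjustable, the last move can end exactly at $t_1$.

The total number of moves is at most $(t_1-t_0)R^C\log B$, and each costs a factor $r^4$. The set $\cK(t_1,t_0;\phi)$ is balanced, so we may take the same total factor for all $k$. It is convex, so we may average over $k$. The sum of the errors is at most $R^C/B_1\le1/B$. Since $\|\phi\|\le B$, the proposition follows.
\end{proof}

\subsection{Removal of the control}
We now show that if a very small control can make the solution large, then the uncontrolled solution is almost as large with high probability.

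\begin{proposition}\label{prop:removal}
Let $z$ solve the second equation of \eqref{eq:linear} with $z_0\in H^9$, and let $\|\phi\|=1$. Let $T\geq1$ be an integer, $J\ge\max\{T,L,\|z_0\|_{H^9}\}$ and $r\le J^{-40}$. Let $\Gamma\le H$ be real numbers. Suppose that, on an event $\Omega_0$,
\[
\sup_{[0,T]}\|z\|_{C^8}\le J^{1/3},\qquad C_0\int_0^T\big(1+\|z'\|_\infty^2\big)dt\le H,
\]
and that on $\Omega_0$ the set $\cK(T,0;\phi)$ contains an element of norm at least $e^\Gamma$. Then
\[
\PP\Big(\log\|\Phi(T,0)\phi\|\le\Gamma-6\Big[1+\frac{2(H-\Gamma)}{\log(1/r)}\Big]\log J\Big)\le\PP(\Omega_0^c)+\frac1J+re^\nu J^C .
\]
\end{proposition}

\begin{proof}
Let $d=1+\lfloor2(H-\Gamma)/\log(1/r)\rfloor$. There are $n=TJ(J+1)\le2J^3$ relevant parameters $\theta_{jk}$.

\textbf{Step 1: Most real controls are good.} Fix a path in $\Omega_0$. There are $\theta^*$ with $|\theta^*|\le r$ and a unit vector $\phi^*$ such that $\mathcal G(\theta)=\la\Phi_\theta(T,0)\phi,\phi^*\ra$ satisfies $|\mathcal G(\theta^*)|\ge e^\Gamma$. The function $\mathcal G$ is holomorphic for $|\theta|<J^{-11}$, and it is bounded there by $e^H$ because of \eqref{eq:coercive}. Its Taylor polynomial $P$ of total degree $d$ therefore satisfies
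\[
|\mathcal G-P|\le e^H(2rJ^{11})^d\qquad\text{for }|\theta|\le2r .
\]
Let $S$ be the set of $\theta\in[-2r,2r]^n$ with $\|\Phi_\theta(T,0)\phi\|\le e^\Gamma J^{-6d}$. If $S$ had relative measure at least $1/J$, then Lemma \ref{lem:remez} and the bound $12nJ\le J^5$ would give
\[
e^\Gamma\le e^\Gamma J^{-d}+2e^H(2rJ^{16})^d\le e^\Gamma J^{-d}+\tfrac12e^Hr^{d/2}<e^\Gamma .
\]
So $S$ has relative measure less than $1/J$. By Fubini's theorem there is a \emph{deterministic} $\theta\in[-2r,2r]^n$ with
\[
\PP\big(\|\Phi_\theta(T,0)\phi\|\le e^\Gamma J^{-6d}\big)\le\PP(\Omega_0^c)+1/J .
\]

\textbf{Step 2: The noise hides this control.} Put $\eta=\eta_\theta$. The process $z$ is a fixed measurable function of the path $\xi$. The process $z+\eta$ is the same function of $\xi+\int_0^\cdot u\,dt$, where
\[
u=\partial_t\eta-\eta''+F(z+\eta)-F(z),\qquad\|u\|_{H^{10}}\le rJ^C(1+\|z\|_{H^9})(1+\|z\|_{H^{10}}).
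\]
We can write $u=\sum_{k\ge3}u_kg_k$ with $\sum_ku_k^2\le e^{2\nu}D^C\|u\|_{H^{10}}^2$. By Lemma \ref{lem:tv} and \eqref{eq:H10}, the laws of $z$ and $z+\eta$ on $[0,T]$ differ by at most $re^\nu J^C$ in total variation. Finally, $\Phi_\theta$ depends on $z+\eta$ exactly as $\Phi$ depends on $z$.
\end{proof}

\section{Growth for the Linearized Equation}\label{sec:growth}

\begin{proposition}\label{prop:growth}
Let $K$ be larger than a suitable constant, and let $A\ge1$. For all sufficiently large $\nu$ there is an integer $T\ge L$ with the following property. If $\|z_0\|_{H^9}+M(\psi_0)\le L^A$, then the solution of \eqref{eq:linear} satisfies
\[
\PP\big(\|\psi(T)\|\ge e^{c_*T}\|\psi_0\|\big)\ge1-L^{-A}.
\]
\end{proposition}

\noindent\emph{Idea of the proof.} We divide time into periods of length $\tau=L^{1/2}$, during which the slope $Y$ of \eqref{eq:Z} is almost constant. A solution that begins a period near $\Psi_Y$ is multiplied during it by at least roughly $e^{\lambda_*(Y)\tau}$. Between two periods we steer the solution to the next $\Psi_Y$, at the much smaller cost $e^{-L^{1/3}}$. By \eqref{eq:mean} the controlled solution grows. Proposition \ref{prop:removal} then removes the control.

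\medskip
In this section we translate $G$, $\cA_y$, $Q_y$ and $\Psi_y$ by $x_0$ without changing the notation. Functions in $H^1_0(G)$ are extended by zero to $I$. We let $E_0$ be the smallest closed interval that contains the $1$-neighbourhood of $G$.

\subsection{The longitudinal component}

\begin{lemma}\label{lem:typical}
Fix $A,A'\ge1$. Let $\|z_0\|_{H^9}\le L^A$ and $D^3\le T\le L^{A'}$. Outside an event of probability $O(\nu^{-\infty})$ the following hold.
\begin{enumerate}
\item On $[0,T]$ we have $\|z\|_{H^9}\le L^{CA}$, and \eqref{eq:H} holds with $E=\bar I$ and with $R,B\le L^{CA}$.
\item On $[D^3,T]$, condition \eqref{eq:H} holds with $E=E_0$, $R=\nu^C$ and $B\le L^{CA}$.
\item For $s,t\in[D^3,T]$ with $|t-s|\le\tau$,
\begin{equation}\label{eq:typical}
|Y(t)|\le\log\nu,\quad|Y(t)-Y(s)|\le L^{-1/2},\quad\|z(t)-Z(t)\|_\infty\le\nu^{-18},\quad\|z'(t)\|_\infty\le\nu^2 .
\end{equation}
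\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from \eqref{eq:moments} and a union bound.

\textbf{The Gaussian terms.} We have $\E Y(t)^2\le1$ and $\E|Y(t)-Y(s)|^2\le C|t-s|/L^2$. Gaussian tail bounds and Kolmogorov's criterion give the first two bounds of \eqref{eq:typical} on all of $[0,T]$. They also give $L|Y(t)-Y(s)|\le\nu|t-s|^{1/3}$ for $|t-s|\le1$.

Let $\zeta$ solve $d\zeta=\zeta''dt+\sum_{k\ge2}g_kdW_k$ with $\zeta(0)=0$. Split $v$ by a smooth Fourier cutoff supported in frequencies at most $\nu^{20}/2$. The high frequency part is $O(\nu^{-\infty})$ in $C^5$. The product of the low frequency part and $\cos(\nu^{20}x)$ is bounded by $C\nu$, and its frequencies are comparable to $\nu^{20}$. Hence, for $j\le5$,
\[
\|\partial^je^{s\partial^2}g_2\|_\infty\le C\nu^{1+20j}e^{-cs\nu^{40}}+O(\nu^{-\infty}).
\]
It follows that $\E|\partial^j\zeta(t,x)|^2\le C\nu^{40j-38}$ for $t\le T$. By the equation, the increments of $\partial^j\zeta$, $j\le3$, over a time $h\le1$ have variance at most $\nu^Ch$. We apply Kolmogorov's criterion on unit squares and the Gaussian tail bound on a grid of polynomial size. Outside an event of probability $O(\nu^{-\infty})$ we obtain, on $[0,T]$,
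\[
\|\partial^j\zeta\|_\infty\le\nu^{20j-37/2}\quad(j\le2),\qquad\|\zeta(t)-\zeta(s)\|_\infty\le\nu^C|t-s|^{1/3}\quad(|t-s|\le1).
\]

\textbf{The remainder.} The function $u=z-Z-\zeta$ solves $\partial_tu=u''-F(z)$. Let $w$ solve $\partial_tw=w''-F(Z)$ with $w(0)=0$. Since $F(Z)$ is a combination of $\cos(x/L)$ and $\cos(3x/L)$,
\[
\|w\|_\infty\le CL^2D^{-2}(L\log\nu)^3\le L^{-14}.
\]
The difference $\tilde u=u-w$ satisfies
\[
\partial_t\tilde u=\tilde u''-\big[F(Z+\zeta+w+\tilde u)-F(Z)\big],\qquad\tilde u(0)=z_0 .
\]
Since $F'\ge\eps_1$, the comparison principle gives $\|\tilde u(t)\|_\infty\le\sup_{[0,T]}\|\zeta+w\|_\infty+e^{-\eps_1t}\|z_0\|_\infty$.

For $t\ge D^3-2$ we conclude that $\|u\|_\infty\le2\nu^{-37/2}$. At these times $|z|\le2L\log\nu$, so that $|F(z)|+|F'(z)|\le L^{-16}$. Duhamel's formula over a unit time gives $\|u'\|_\infty\le1$ for $t\ge D^3-1$. Applied to $u'$, it gives $\|u''\|_\infty\le1$ for $t\ge D^3$, and then $\|\partial_tu\|_\infty\le2$. Since $|Z|\le C\log\nu$ on $E_0$, parts (2) and (3) follow.
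\end{proof}

\subsection{An invariant cone}

\begin{lemma}\label{lem:cone}
Let $s\geq0$, and let $y$ be the point of $L^{-1}\Z$ nearest to $Y(s)$. Let $\psi$ solve the first equation of \eqref{eq:linear} on $[s,s+\tau]$, with an $\mathcal F_s$-measurable datum such that $\|\psi(s)-\Psi_y\|\le\nu^{-1}$. Outside an event of probability at most $2^{1-\nu}$ the following is true. If \eqref{eq:typical} holds for all $t\in[s,s+\tau]$, then
\[
\|\psi(s+\tau)\|\ge\nu^{-1}e^{\lambda_*(y)\tau},\qquad\max_{E_0}|\psi(s+\tau)|\ge\nu^{-3}\|\psi(s+\tau)\| .
\]
\end{lemma}

\begin{proof}
We condition on $\mathcal F_s$, shift time so that $s=0$, and stop when \eqref{eq:typical} first fails. We write $Q=Q_y$ and $\lambda=\lambda_y$, and we let $\Lambda$ stand for any quantity of the form $(\log\nu)^C$. Let $\mathsf S$ be the convolution with $\nu^{10}\chi(\nu^{10}\cdot)$, and put $u=\mathsf S\psi$. Define
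\[
\cQ=\la Qu,u\ra_{L^2(G)}-\nu^{-1/2}\|u\|^2-\nu^{-5}\|\psi\|^2,\qquad\cD=\int_I\big(|u'|^2+V|u|^2\big)dx .
\]

\textbf{Step 1: The equation for $u$.} In It\^o form, the equation for $\psi$ has the additional drift $-\frac12\sum_kg_k^2\psi$. We claim that
\begin{equation}\label{eq:u}
du=\big[u''+i(Zu'-Z'u)'-Vu-\tfrac12g_1^2u+\rho\big]dt-ig_1u\,dW_1+\sum_k\rho_k\,dW_k,
\end{equation}
where
\begin{equation}\label{eq:rho}
\|\rho\|_{H^{-1}}\le C\nu^{-7}\|\psi\|_{H^1},\qquad\sum_k\|\rho_k\|^2\le C\nu^{-18}\|\psi\|_{H^1}^2 .
\end{equation}
We use two elementary bounds, valid for a Lipschitz function $g$ and $n\ge\nu^{20}$:
\[
\|\mathsf S(gw)-g\mathsf Sw\|\le\nu^{-10}\|g'\|_\infty\|w\|,\qquad\|\mathsf S(g\psi\cos nx)\|\le\frac Cn\big(\nu^{10}\|g\|_\infty+\|g'\|_\infty\big)\|\psi\|_{H^1}.
\]
The second follows from $ng\psi\cos nx=(g\psi\sin nx)'-(g\psi)'\sin nx$.

The first bound controls the commutators of $\mathsf S$ with $Z$, $Z'$, $V$, $g_1$ and $g_1^2$. The largest of these comes from $\|V'\|_\infty\le C\nu^3$. The second bound shows that $\mathsf S(V\psi\cos(2\nu^{20}x))$ and $\mathsf S(g_2\psi)$ have norms at most $C\nu^{-8}\|\psi\|_{H^1}$ and $C\nu^{-9}\|\psi\|_{H^1}$ respectively. With $w=z-Z$ we have $w\psi'-w'\psi=2w\psi'-(w\psi)'$, and so
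\[
\|\mathsf S(w\psi'-w'\psi)\|\le C\nu^{10}\|w\|_\infty\|\psi\|_{H^1}\le C\nu^{-8}\|\psi\|_{H^1}.
\]
Finally $f(z)\le L^{-17}$, and the terms with $k\ge3$ carry the factor $e^{-\nu}$. This proves \eqref{eq:rho}.

\textbf{Step 2: The drift of $\cQ$.} We have $V=\nu^2/4$ at distance at least $1/\nu$ from $G$. Each point of $I\setminus G$ thus lies within $2/\nu$ of an interval of length $1/\nu$ on which $V=\nu^2/4$. It follows that
\begin{equation}\label{eq:barrier}
\sup_{I\setminus G}|u|^2\le C\nu^{-1}\cD,\qquad\int_{I\setminus G}|u|^2\le C\nu^{-2}\cD .
\end{equation}
On $G$ we have $V=V_0$ and $|g_1|\le C/L$. There the function $Z$ differs from $y(x-x_0)$ by at most $CL^{-1/2}\le C\nu^{-12}$ in $C^2$. Note also that $Qu\in H^1(I)$, with $\|Qu\|_{H^1}\le\Lambda\|\psi\|$.

By \eqref{eq:u} and \eqref{eq:rho}, the drift of $\la Qu,u\ra_{L^2(G)}$ therefore equals $2\re\la\cA_yu,Qu\ra_{L^2(G)}$, up to an error of at most $\Lambda\nu^{-7}\|\psi\|_{H^1}^2$. Here $\cA_y$ acts as a differential expression. We integrate by parts twice. The boundary terms are at most $\Lambda\|u\|_{L^2(G)}\max_{\partial G}|u|$. By \eqref{eq:lyap} and \eqref{eq:barrier},
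\[
2\re\la\cA_yu,Qu\ra_{L^2(G)}\ge2\lambda\la Qu,u\ra_{L^2(G)}+\tfrac12\|u\|_{L^2(G)}^2-\Lambda\nu^{-1}\cD .
\]
In the drift of $\|u\|^2$ the two terms with $g_1^2$ cancel, so this drift is at most
\[
-\cD+\Lambda\|u\|^2+C\nu^{-7}\|\psi\|_{H^1}^2 .
\]
For $\|\psi\|^2$ we use \eqref{eq:L2}. Altogether, the drift of $\cQ$ exceeds $2\lambda\cQ$ by at least
\[
\Big[\tfrac12\|u\|_{L^2(G)}^2+(\nu^{-1/2}-\Lambda\nu^{-1})\cD-\Lambda\nu^{-1/2}\|u\|^2\Big]+\nu^{-5}\|\psi'\|^2-2\nu^{-1}\|\psi\|^2-\nu^{-6}\|\psi\|_{H^1}^2 .
\]
By \eqref{eq:barrier} the bracket is at least $\frac13\|u\|^2$. Moreover $\|u\|^2\ge\frac12\|\psi\|^2-\nu^{-20}\|\psi'\|^2$. The term $-ig_1u\,dW_1$ does not contribute to the martingale part of $\|u\|^2$. Writing $M=M(\psi)$, we conclude that
\begin{equation}\label{eq:dQ}
d\cQ\ge\Big[2\lambda\cQ+\big(\tfrac18+\tfrac12\nu^{-5}M^2\big)\|\psi\|^2\Big]dt+dN,\qquad d\la N\ra\le\nu^{-17}M^2\|\psi\|^4dt .
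\end{equation}

\textbf{Step 3: The solution stays in the cone.} Let $q=\cQ/\|\psi\|^2$ and $\bar\cQ=e^{-2\lambda t}\cQ$. By \eqref{eq:Qbounds}, both $\cQ(0)$ and $q(0)$ are at least $1/\Lambda$. We also stop when $q=\nu^{-5}$ or $\bar\cQ=\frac12\cQ(0)$. Until then, \eqref{eq:dQ} and \eqref{eq:L2} show that the drift of $\exp(-\nu^7q)$ is at most
\[
\nu^7e^{-\nu^7q}\Big(2\nu^4q-\tfrac18-\tfrac12\nu^{-5}M^2+\tfrac12\nu^{-10}M^2\Big)\le e^{-\nu^3/20}.
\]
Indeed, the left side is negative unless $q\ge\nu^{-4}/16$. So the probability of stopping at $q=\nu^{-5}$ by time $\tau$ is at most $(1+\tau)e^{\nu^2-\nu^3/20}\le2^{-\nu}$.

While $q\ge\nu^{-5}$, the drift of $\bar\cQ^{-\nu}$ is at most
\[
\tfrac12\nu\,\bar\cQ^{-\nu}M^2\big(-\nu^{-5}q^{-1}+(\nu+1)\nu^{-17}q^{-2}\big)\le0 .
\]
So the probability of stopping at $\bar\cQ=\frac12\cQ(0)$ is at most $2^{-\nu}$.

If we have not stopped by time $\tau$, then at that time
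\[
\Lambda\|u\|_{L^2(G)}^2\ge\cQ\ge\max\big\{\nu^{-5}\|\psi\|^2,\ \Lambda^{-1}e^{2\lambda\tau}\big\}.
\]
Since $\|u\|_{L^2(G)}\le\min\{\|\psi\|,C\max_{E_0}|\psi|\}$ and $\lambda\ge\lambda_*(y)$, the lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:growth}}
We may assume that $\|\psi_0\|=1$, and we put $\phi=e^{iz_0}\psi_0$. Let $n=L^{K'}$, where the integer $K'$ is large depending on $A$. Put
\[
t_j=D^3+j(\tau+1),\qquad T=t_n,\qquad r=\exp(-L^{1/4}).
\]
We take $B=L^{CA}$ with $C$ large. We take for $J$ a power of $L$ that is at least $T$ and is large enough for Propositions \ref{prop:steering} and \ref{prop:removal}. For large $\nu$ we have $\log J\le\nu$ and $r\le J^{-40}$.

Let $y_j$ be the point of $L^{-1}\Z$ nearest to $Y(t_j)$, and let $\Psi^j=e^{iz(t_j)}\Psi_{y_j}$. With a large constant $C_1$, define
\[
\log\varrho_0=-L^{C_1A},\qquad\log\varrho_{j+1}=\log\varrho_j+\lambda_*(y_j)\tau-L^{1/3}.
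\]
Let $\phi_j$ be the point of the closed convex set $\varrho_j^{-1}\cK(t_j,0;\phi)$ that is nearest to $\Psi^j$. It is $\mathcal F_{t_j}$-measurable, because $\cK(t_j,0;\phi)$ depends continuously on $z|_{[0,t_j]}$ in the Hausdorff distance.

\textbf{Step 1: Joining the periods.} We claim that, outside an event of probability $O(\nu^{-\infty})$,
\begin{equation}\label{eq:induction}
\|\phi_j-\Psi^j\|\le\nu^{-1}\qquad\text{for }0\le j\le n .
\end{equation}
We work on the event of Lemma \ref{lem:typical}. For $j=0$ the claim follows from Proposition \ref{prop:steering} on $[0,D^3]$ with $E=\bar I$.

Suppose that \eqref{eq:induction} holds for some $j<n$. This is an event in $\mathcal F_{t_j}$, and on it we apply Lemma \ref{lem:cone} to the datum $e^{-iz(t_j)}\phi_j$. Outside an event of probability at most $2^{1-\nu}$, the function $\tilde\phi=\Phi(t_j+\tau,t_j)\phi_j$ satisfies
\[
\|\tilde\phi\|\ge\nu^{-1}e^{\lambda_*(y_j)\tau},\qquad\max_{E_0}|\tilde\phi|\ge\nu^{-3}\|\tilde\phi\| .
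\]
Lemma \ref{lem:frequency} now gives $M(\tilde\phi)\le L^{CA}$, and hence $\|\tilde\phi\|_{H^1}\le B\max_{E_0}|\tilde\phi|$.

We apply Proposition \ref{prop:steering} on $[t_j+\tau,t_{j+1}]$, with $E=E_0$, $R=\nu^C$ and target $\Psi^{j+1}$. That proposition is deterministic, so the target may depend on the whole path. The cost satisfies
\[
\nu^C\log B\,\log(1/r)+\log\nu\le\nu^{C+2}L^{1/4}\le L^{1/3},
\]
provided $K\ge12(C+2)$. This is our condition on $K$, and it does not involve $A$. We obtain \eqref{eq:induction} for $j+1$. Since $n2^{1-\nu}=O(\nu^{-\infty})$, the claim is proved.

\textbf{Step 2: Averaging the rates.} The variables $Y(t_j)$ are jointly Gaussian, with variances $1-O(\nu^{-\infty})$. So $\E\lambda_*(y_j)\to4c_*$ as $\nu\to\infty$, uniformly in $j$. The correlation of $Y(t_i)$ and $Y(t_j)$ is at most $e^{-|i-j|/L^2}$. By Gebelein's inequality, the same bound holds for the covariance of $\lambda_*(y_i)$ and $\lambda_*(y_j)$. Chebyshev's inequality gives
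\[
\PP\Big(\sum_{j<n}\lambda_*(y_j)<3c_*n\Big)\le CL^2/n .
\]
Together with \eqref{eq:induction} this shows the following for large $K'$. With probability at least $1-\frac12L^{-A}$, the conclusions of Lemma \ref{lem:typical} hold and $\cK(T,0;\phi)$ contains an element of norm at least $\varrho_n/2\ge e^{2c_*T}$.

\textbf{Step 3: Removing the control.} We apply Proposition \ref{prop:removal} with $\Gamma=2c_*T$. By Lemma \ref{lem:typical} we may take $H=C\nu^4T$ if $K'$ is large. Since $L^{1/4}\ge\nu^6$,
\[
6\Big[1+\frac{2(H-\Gamma)}{\log(1/r)}\Big]\log J\le6\nu+C\nu^{-1}T\le c_*T .
\]
Also $1/J+re^\nu J^C\le\frac12L^{-A}$. As $\|\psi(T)\|=\|\Phi(T,0)\phi\|$, the proof is complete. \qed

\section{Persistence and Invariant Measures}\label{sec:persistence}

\noindent\emph{Idea of the proof of Theorem \ref{thm:rescaled}.} We return to the nonlinear equation and use $-\log\|\psi\|$ as a Lyapunov function. By Proposition \ref{prop:growth} it decreases with high probability near $\cC$. The exceptional events could still dominate if $\psi$ collapsed very fast on them. So we first bound the moments of the loss over a unit time, for all noncollinear initial data in $H^9$.

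\begin{lemma}\label{lem:loss}
Let $m_0\in H^9$ with $\psi_0\ne0$, and put $s_0=L+\|m_0\|_{H^9}+\log M(\psi_0)$. Then the solution of \eqref{eq:system} satisfies $\psi(1)\ne0$ almost surely, and
\[
\Big\|\log\frac{\|\psi_0\|}{\|\psi(1)\|}\Big\|_{L^2(\Omega)}+\big\|M(\psi(1))\big\|_{L^2(\Omega)}\le s_0^C .
\]
\end{lemma}

\begin{proof}
Let $s\ge s_0$. We call an event negligible if its probability is at most $C_qs^{-q}$ for every $q$.

\textbf{Step 1: The linearized equation.} By \eqref{eq:moments}, outside a negligible event $\hat z$ satisfies \eqref{eq:H} on $[0,1]$ with $E=\bar I$, $R=s^C$ and $B=e^{2s}$. The datum $\phi=e^{iz_0}\psi_0/\|\psi_0\|$ satisfies $\|\phi\|_{H^1}\le B\max|\phi|$. Take $J=\lceil e^{Cs}\rceil$ and $r=J^{-C}$, with exponents so large that Propositions \ref{prop:steering} and \ref{prop:removal} apply and the last term in Proposition \ref{prop:removal} is at most $e^{-s}$.

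Proposition \ref{prop:steering}, with any fixed smooth target of norm one, shows that Proposition \ref{prop:removal} applies with $T=1$ and $H=-\Gamma=s^C$. So, outside a negligible event,
\begin{equation}\label{eq:linearloss}
\sup_{[0,1]}\|\hat z\|_{H^9}\le s^C,\qquad\|\hat\psi(1)\|\ge\exp(-s^C)\|\psi_0\| .
\end{equation}

\textbf{Step 2: The nonlinear equation.} By \eqref{eq:moments} there is $R=s^C\geq s$ such that $\{R_0>R\}$ is negligible. Let $p$ be a constant to be chosen, and let $\mathfrak t$ be the first time at which $\|\psi\|=\exp(-s^p)\|\psi_0\|$. Consider the event
\[
\big\{\mathfrak t\le1,\ \sup\nolimits_{[0,\mathfrak t]}\|m\|_{H^9}\le R\big\}\in\mathcal F_{\mathfrak t}.
\]
On it, Lemma \ref{lem:frequency} gives $\log M(\psi(\mathfrak t))\le2s$. We start the linearized equation from $m(\mathfrak t)$ at time $\mathfrak t$. By the strong Markov property, \eqref{eq:linearloss} applies with $4R$ in place of $s$. Together with Lemma \ref{lem:comparison} it gives, outside a negligible event,
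\[
\|\psi(\mathfrak t+1)\|\ge\Big[\exp(-s^{C_2})-\exp(s^{C_2})\|\psi(\mathfrak t)\|\Big]\|\psi(\mathfrak t)\| .
\]
The constant $C_2$ does not depend on $p$, and $\|\psi(\mathfrak t)\|\le s\exp(-s^p)$. By \eqref{eq:L2} we also have $\|\psi(1)\|\ge e^{-CR^2}\|\psi(\mathfrak t+1)\|$. For large $p$ we conclude that
\[
\|\psi(1)\|\ge\exp(-2s^p)\|\psi_0\| .
\]
This inequality is trivially true if $\mathfrak t>1$. So it fails only on a negligible event.

Since $s\ge s_0$ is arbitrary, $\log^+(\|\psi_0\|/\|\psi(1)\|)$ has norm at most $s_0^C$ in $L^4(\Omega)$. The negative part of the logarithm is at most $CR_0^2$ by \eqref{eq:L2}. The bound for $M(\psi(1))$ follows from Lemma \ref{lem:frequency} and \eqref{eq:moments}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rescaled}]
Assume first that $m_0\in H^9$. For integers $j\ge0$ put
\[
U_j=-\log\|\psi(j)\|,\qquad M_j=M(\psi(j)),\qquad\Xi_j=\|m(j)\|_{H^9}+M_j .
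\]
These are finite almost surely by Lemma \ref{lem:loss}.

\textbf{Step 1: Uniform bounds.} For every $C$ we have $C(\log M)^C\le\frac12M+C'$ for all $M\ge1$. Hence Lemma \ref{lem:loss}, the Markov property and \eqref{eq:moments} give
\[
\|M_{j+1}\|_{L^2(\Omega)}+\|U_{j+1}-U_j\|_{L^2(\Omega)}\le\tfrac12\|M_j\|_{L^2(\Omega)}+L^C\big(1+e^{-\eps_1j}\|m_0\|_{H^9}^C\big).
\]
So there is a constant $C_*$ with the following property. For every $R$ there is $j_0=j_0(R,L)$ such that $\Xi_0\le R$ implies
\begin{equation}\label{eq:uniform}
\|\Xi_j\|_{L^2(\Omega)}+\|U_{j+1}-U_j\|_{L^2(\Omega)}\le L^{C_*}\qquad\text{for }j\ge j_0 .
\end{equation}
For $j<j_0$ the left side is bounded in terms of $R$ and $L$. We now take $A=2C_*+2$, and we fix $K$, $\nu$ and $T$ as in Proposition \ref{prop:growth}.

\textbf{Step 2: Negative drift near $\cC$.} By Proposition \ref{prop:growth}, Lemma \ref{lem:comparison} and \eqref{eq:moments}, there is $\epsilon_0>0$ such that
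\[
\PP\big(U_T-U_0>-c_*T/2\big)\le2L^{-A}\qquad\text{whenever }\Xi_0\le L^A\text{ and }\|\psi_0\|\le\epsilon_0 .
\]
Now let $\Xi_0\le R$ and fix $j\ge j_0$. By \eqref{eq:uniform}, $\PP(\Xi_j>L^A)\le L^{-A}$. By \eqref{eq:L2} and \eqref{eq:moments}, $\PP(\|\psi(j)\|>\epsilon_0)\le L^{-A}$ as soon as $U_0$ exceeds a number depending on $j$, $R$ and $L$. The event $\{U_{j+T}-U_j>-c_*T/2\}$ then has probability at most $4L^{-A}$. By \eqref{eq:uniform} and the Cauchy-Schwarz inequality,
\[
\E(U_{j+T}-U_j)\le-\tfrac12c_*T(1-4L^{-A})+2TL^{C_*-A/2}\le-\tfrac13c_*T .
\]
We add these inequalities for $j=j_0,j_0+T,\dots$, taking enough of them to outweigh the first $j_0$ increments. Thus for every $R$ there are an integer $k\geq1$ and a number $S_0>0$ such that
\begin{equation}\label{eq:drift}
\E(U_k-U_0)\le-c_*k/4\qquad\text{whenever }\Xi_0\le R\text{ and }U_0\ge S_0 .
\end{equation}

\textbf{Step 3: Time averages.} Fix $m_0$. Let $R$ be arbitrary, take $k$ and $S_0$ from \eqref{eq:drift}, and let $S\ge S_0$. Let $h$ be the $C^1$ function that vanishes on $(-\infty,S]$ and has $h''=S^{-1}\mathbf 1_{[S,2S]}$. Then $h\geq0$, $0\le h'\le1$, and $h'=1$ on $[2S,\infty)$. For large $j$, Taylor's formula, the Markov property, \eqref{eq:uniform} and \eqref{eq:drift} give
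\[
\E h(U_{j+k})-\E h(U_j)\le-\frac{c_*k}4\PP(U_j\ge2S,\ \Xi_j\le R)+kL^{C_*}\PP(\Xi_j>R)^{1/2}+\frac{k^2L^{2C_*}}S .
\]
The sums of the left side over $j$ telescope and are bounded from below. Also $\PP(\Xi_j>R)\le L^{2C_*}/R^2$. Hence
\[
\limsup_{n\to\infty}\frac1n\sum_{j<n}\PP(U_j\ge2S)\le CL^{2C_*}\Big(\frac1R+\frac kS\Big).
\]
We let $S\to\infty$ and then $R\to\infty$. This proves the analogue of \eqref{eq:persistence} for integer times.

By \eqref{eq:L2} and \eqref{eq:moments},
\[
\PP(\|\psi(t)\|\le\epsilon)\le\PP(\|\psi(\lceil t\rceil)\|\le\sqrt\epsilon)+o(1)\qquad\text{as }\epsilon\to0,
\]
uniformly in $t$. So \eqref{eq:persistence} holds for $m_0\in H^9$.

\textbf{Step 4: Data in $H^1$.} Let $m_0\in H^1$ with $\psi_0\neq0$, and let $t>0$. Then $m(t)\in H^9$ almost surely. By the Markov property, Fatou's lemma and dominated convergence, the left side of \eqref{eq:persistence} is at most $\PP(\psi(t)=0)$. This probability tends to zero as $t\to0$, because the paths are continuous in $L^2$.
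\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:interval}]
We rescale with $l=1$ and work in class (N), with the noise of Theorem \ref{thm:rescaled}. That theorem gives part (2).

Let $m_0\in H^9$. By \eqref{eq:moments}, the time averages of the laws of $m(t)$ are tight in $H^1$. By \eqref{eq:stability}, the transition semigroup maps bounded $L^2$-continuous functions to continuous functions on $H^1$. Such functions determine measures, so the Krylov-Bogoliubov argument shows that every limit point is invariant.

If $m_0\in\cC$, we obtain an invariant measure carried by $\cC$. Two collinear solutions satisfy $\|z(t)-\tilde z(t)\|\le e^{-\eps_1t}\|z_0-\tilde z_0\|$. So this measure is the only one carried by $\cC$, and hence it is ergodic. This is part (1).

If $m_0\notin\cC$, then \eqref{eq:persistence} and the Portmanteau theorem show that every limit point gives mass zero to $\cC$. The same then holds for almost all of its ergodic components. This is part (3).
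\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:circle}]
We rescale with $l=1/N$, so that the circle becomes $\R/2\pi DN\Z$. The noise of Assumption \ref{ass:noise} is the same for all classes (P$_\alpha$). We choose $K$ and $\nu$ so that Theorem \ref{thm:rescaled} holds for $\alpha=2\pi j/N$, $0\le j<N$.

The proof of Lemma \ref{lem:moments} gives existence and uniqueness on the whole circle. Let $\mathcal X_j$ be the closed subspace of $H^1$ formed by the states of class (P$_{2\pi j/N}$). A solution in this class is a solution on the circle, so $\mathcal X_j$ is invariant by uniqueness. The preceding proof yields an ergodic invariant measure carried by $\mathcal X_j\setminus\cC$ for each $j$, and one carried by $\mathcal X_0\cap\cC$. For $i\ne j$ we have $\mathcal X_i\cap\mathcal X_j\subset\cC$. So these $N+1$ measures are carried by disjoint sets.
\end{proof}

\appendix

\section{The Frozen Operator}\label{sec:appendix}

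We prove Proposition \ref{prop:frozen}. The first component of $G$ is unstable for an interval of slopes. The second is almost neutral for every slope.

\begin{lemma}\label{lem:unstable}
There are an open interval $G_1\subset(-1,1)$, a real function $v_0\in C_c^\infty(G_1)$, a nonempty open interval $\mathcal U\subset\R$ and $c_0\in(0,\frac12)$ with the following property. For $y\in\mathcal U$, the Dirichlet operator $(1+iyx)\partial^2-v_0^2/4$ on $G_1$ has an eigenvalue with real part at least $c_0$.
\end{lemma}

\begin{proof}
Take $G_1=(-1,2h)$ with a small $h>0$. Write $y=1/\epsilon$ and $v_0^2/4=yq$, and write the eigenvalue as $iy\omega$. The eigenvalue problem becomes
\begin{equation}\label{eq:ode}
(x-i\epsilon)u''=(\omega-iq)u,\qquad u(-1)=u(2h)=0 .
\end{equation}
We need a nontrivial solution with $\im\omega<0$, for some $\epsilon>0$ and some $q$ that is the square of a real function in $C_c^\infty(G_1)$. We first take $\epsilon=0$ and $q=\delta_h$, and we pass the singular point $x=0$ through the lower half-plane.

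In the plane cut along the nonnegative imaginary axis, the equation $xu''=\omega u$ has the Frobenius solutions
\[
u_1(x)=\sum_{k\ge0}\frac{\omega^kx^{k+1}}{k!(k+1)!},\qquad u_2(x)=\omega u_1(x)\log x+e(\omega x),
\]
where $e$ is entire and $e(0)=1$. Their Wronskian is $u_2u_1'-u_2'u_1=1$. The solution that vanishes at $-1$ is $u=u_1+\beta(\omega)u_2$, with $\beta(\omega)=-u_1(-1)/u_2(-1)$.

In terms of the Bessel function, $u_1(-1)=-J_1(2\sqrt\omega)/\sqrt\omega$. So $\beta$ vanishes at some $\omega_0>0$, where $u_2(-1)=1/u_1'(-1)$. The function $w=\partial_\omega u_1$ satisfies $(w'u_1-wu_1')'=u_1^2/x$. Integrating over $(-1,0)$ at $\omega=\omega_0$, we find
\[
\beta'(\omega_0)=-w(-1)u_1'(-1)=\int_{-1}^0\frac{u_1^2}{|x|}dx=:c_1>0 .
\]

Put $\omega=\omega_0+hs$. As $h\to0$ we have, locally uniformly in $s\in\mathbb C$,
\[
u(h)/h\to1+c_1s,\qquad u'(h-)\to1 .
\]
At $x=h$ the derivative jumps by $-iu(h)/h$, and on $(h,2h)$ we have $u''=O(1)$. Therefore
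\[
u(2h)/h\to(1-i)(1+c_1s)+1 .
\]
The limit vanishes at $s=-(3+i)/(2c_1)$, which has negative imaginary part. By Hurwitz's theorem we can fix $h>0$ such that the holomorphic function $\omega\mapsto u(2h)$ has an isolated zero with $\im\omega<0$.

We now normalize the solution by $u(-1)=0$ and $u'(-1)=1$, and we perturb three times. Each time $u(2h)$ converges locally uniformly in the spectral parameter, so Hurwitz's theorem preserves the zero.

First we fix a small $\epsilon>0$. On each side of $h$ the solution is a combination of $u_1(x-i\epsilon)$ and $u_2(x-i\epsilon)$. These functions and their derivatives converge at the points $-1$, $h$ and $2h$ as $\epsilon\to0$. Equation \eqref{eq:ode} is now regular. Second, we replace $\delta_h$ by a sufficiently concentrated smooth square $q$ of integral one. Here the convergence follows from the Volterra form of \eqref{eq:ode}. Third, we fix $v_0$ by $v_0^2/4=q/\epsilon$, and we let $y$ vary near $1/\epsilon$.
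\end{proof}

\begin{lemma}\label{lem:neutral}
For every $\eta>0$ there is a bounded open interval $G_2\subset(2,\infty)$ such that, for every $y\in\R$, the Dirichlet operator $(1+iyx)\partial^2$ on $G_2$ has an eigenvalue with real part at least $-\eta$.
\end{lemma}

\begin{proof}
By analytic perturbation theory there is $\kappa>0$ with the following property. For $|\beta|\le2\kappa$, the Dirichlet operator $-(1+\beta s)\partial_s^2$ on $(0,1)$ has an eigenvalue $e(\beta)$ that is holomorphic and bounded, is real for real $\beta$, and equals $\pi^2$ at $\beta=0$. Hence $|\im e(\beta)|\le C|\im\beta|$ for $|\beta|\le\kappa$.

Let $G_2=(X,X+\kappa X)$ and $x=X(1+\kappa s)$. With $t=yX$ we have $1+iyx=(1+it)(1+\beta s)$, where $\beta=i\kappa t/(1+it)$. Thus $|\beta|\le\kappa$ and $|t\im\beta|\le\kappa$. The operator on $G_2$ has the eigenvalue $-(1+it)e(\beta)/(\kappa X)^2$. Its real part is at least $-C/(\kappa X)^2$, so it suffices to take $X$ large.
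\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:frozen}]
Let $p$ be the standard Gaussian measure of $\mathcal U$, and take $\eta=c_0p/6$ in Lemma \ref{lem:neutral}. Put
\[
G=G_1\cup G_2,\qquad\lambda_*=c_0\mathbf 1_{\mathcal U}-3\eta .
\]
Then \eqref{eq:mean} holds. For every $y$, the operator $\cA_y$ has an eigenvalue with real part at least $\lambda_*(y)+2\eta$. Let $\Psi_y$ be a corresponding normalized eigenfunction. We write $\bar y=2+|y|$.

Integration by parts gives
\begin{equation}\label{eq:sector}
\re\la\cA_yu,u\ra\le-\tfrac12\|u'\|^2+C\bar y^2\|u\|^2,\qquad|\la\cA_yu,w\ra|\le C\bar y\|u\|_{H^1}\|w\|_{H^1}
\end{equation}
for $u$ in the domain and $w\in H^1_0(G)$. So $\cA_y$ generates an analytic semigroup and has compact resolvent. Its eigenvalues with real part at least $-1$ have modulus at most $C\bar y^3$, and the bound for $\Psi_y$ in \eqref{eq:Qbounds} follows. Moreover
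\begin{equation}\label{eq:far}
\|(\zeta-\cA_y)^{-1}\|\le C\bar y/|\im\zeta|\qquad\text{if }|\re\zeta|\le1,\quad|\im\zeta|\ge C\bar y^3 .
\end{equation}

\textbf{Step 1: A line free of spectrum.} For $u$ in the domain,
\[
\re\la(\zeta-\cA_y)u,-u''\ra\ge\re\zeta\,\|u'\|^2+\tfrac12\|u''\|^2-C\|u\|^2 ,
\]
and the right side does not depend on $y$. Let $\Pi$ be the projection onto finitely many Dirichlet eigenfunctions of $-\partial^2$ on $G$. We can choose $\Pi$ and a constant $C_3$, independently of $y$, such that
\[
\re\la(\zeta-\cA_y+C_3\Pi)u,-u''\ra\ge(\re\zeta+3)\|u'\|^2+\tfrac14\|u''\|^2 .
\]
By the Fredholm alternative, $\mathcal R(\zeta)=(\zeta-\cA_y+C_3\Pi)^{-1}$ exists for $\re\zeta>-3$, and $\|\mathcal R(\zeta)\|\le C(\re\zeta+4)^{-1/2}$.

Let $d(\zeta)$ be the determinant of $1-C_3\Pi\mathcal R(\zeta)\Pi$ on the range of $\Pi$. Uniformly in $y$, this function is holomorphic and bounded for $\re\zeta>-3$, and $|d|\ge\frac12$ for $\re\zeta\ge C_4$. By Cramer's rule, $\|(\zeta-\cA_y)^{-1}\|\le C/|d(\zeta)|$.

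For $j\in\Z$ consider the rectangle $-2\le\re\zeta\le C_4+2$, $|\im\zeta-j|\le2$. By Jensen's formula, $d$ has at most $C$ zeros in it. We divide $d$ by the monic polynomial with these zeros. The quotient is zero free and bounded by $C$ on the rectangle, and its modulus at $C_4+ij$ is at least $c$. By Harnack's inequality its modulus is at least $c$ for $|\re\zeta|\le1$, $|\im\zeta-j|\le1$.

In view of \eqref{eq:far}, only $C\bar y^3$ values of $j$ matter. We choose $\lambda_y\in[\lambda_*(y),\lambda_*(y)+\eta]$ at distance at least $c\bar y^{-3}$ from the real parts of all the corresponding zeros. With $\mathcal B=\cA_y-\lambda_y$ we obtain
\begin{equation}\label{eq:resolvent}
\|(i\omega-\mathcal B)^{-1}\|\le\bar y^C/(1+|\omega|)\qquad(\omega\in\R).
\end{equation}

\textbf{Step 2: The quadratic form.} Let $P_+$ be the Riesz projection of $\mathcal B$ for its finitely many eigenvalues in the right half-plane, and let $P_-=1-P_+$. For $u\in L^2(G)$ put
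\[
T_u(t)=e^{t\mathcal B}P_-u\quad(t>0),\qquad T_u(t)=-e^{t\mathcal B}P_+u\quad(t<0).
\]
This function decays exponentially in both directions, and its Fourier transform is $(i\omega-\mathcal B)^{-1}u$. By \eqref{eq:resolvent} and Plancherel's theorem, $\int\|T_u\|^2dt\le\bar y^C\|u\|^2$. We apply the first inequality of \eqref{eq:sector} on $(-\infty,0)$ and then on $(0,\infty)$, using $T_u(0+)=T_u(0-)+u$. This gives
\[
\int_\R\|T_u\|_{H^1}^2dt\le\bar y^C\|u\|^2 .
\]

Define the self-adjoint operator $Q_y$ by
\[
\la Q_yu,w\ra=-2\int_\R\operatorname{sgn}(t)\,\la T_u(t),T_w(t)\ra\,dt .
\]
For $w$ in the domain of $\mathcal B$ we have $T_{\mathcal Bw}=\mathcal BT_w$. The second inequality of \eqref{eq:sector} then gives $|\la Q_yu,\mathcal Bw\ra|\le\bar y^C\|u\|\|w\|$. So $Q_yu$ lies in the domain $H^2\cap H^1_0(G)$ of $\mathcal B^*$, and $\|Q_yu\|_{H^2}\le\bar y^C\|u\|$.

For $u$ in the domain of $\mathcal B$,
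\[
2\re\la Q_yu,\mathcal Bu\ra=-2\int_\R\operatorname{sgn}(t)\frac d{dt}\|T_u\|^2dt=2\|P_-u\|^2+2\|P_+u\|^2\ge\|u\|^2 .
\]
By density this proves \eqref{eq:lyap}. Finally, $\mathcal B\Psi_y=\beta\Psi_y$ with $0<\re\beta\le C\bar y^2$. The last inequality gives $2\re\beta\,\la Q_y\Psi_y,\Psi_y\ra\ge1$, which completes the proof of \eqref{eq:Qbounds}.
\end{proof}

\end{document}
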